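# Nearly Tight Unique-Games Hardness for Clustering on Edge-Colored Graphs of Chromatic Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max k-colored clustering problem, the vertices of an edge-colored graph must be colored so as to maximize the weight of the edges that share their color with both extremities. For graphs of chromatic degree two, Angel et al. reduced the problem to MAX 2-AND, which today yields the approximation ratio 0.87414. We show that, assuming the Unique Games Conjecture, this reduction loses very little. On simple unit-weight graphs of chromatic degree two, it is NP-hard to achieve the ratio 0.8758 with three colors, and the ratio 7/8 with five colors. As the number of colors grows, our bound tends to 6√7 − 15 ≃ 0.87451, even for bipartite graphs. The best earlier inapproximability bound that we know of is 241/248 ≃ 0.972, for general graphs. Under the same assumption, we determine the exact approximation threshold for three classes of balanced graphs, in which every vertex sees two colors with equal weight. For balanced bipartite graphs with three colors it is 3 − 3/√2.

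## 1 Introduction

An instance of the *Max k-colored clustering problem*, or Max-k-CC, is a graph $G=(V,E)$ in which each edge $e$ has a weight $w_e\ge 0$ and one of $k$ colors. A solution gives a color to each vertex, and it *matches* an edge when both extremities receive the color of that edge. The total weight of the matched edges has to be maximized. The *palette* of a vertex is the set of colors on its incident edges, and the *chromatic degree* of $G$ is the size of the largest palette.

Angel, Bampis, Kononov, Paparas, Pountourakis and Zissimopoulos [5] introduced the problem and singled out chromatic degree two. They proved that this case is NP-hard even for bipartite graphs with three colors. They also observed that it is a special case of MAX 2-AND: a vertex is a Boolean variable, its two colors are its two literals, and an edge is a conjunction of two literals. We ask how much an algorithm can gain by using the colors, instead of discarding them as this reduction does.

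There are reasons to expect a gain. Clauses that share a literal have the same color, so no chain of such clauses can join a literal to its negation. If every vertex takes its first color in a common random order of the colors, then each edge is matched with probability at least 1/3, whereas the optimum of a MAX 2-AND instance can be 1/4 of the total weight. With two colors the problem is even polynomial [5]. Hardness results for MAX 2-AND therefore do not carry over directly. We show that three colors already recover nearly all of the hardness.

### 1.1 Related Works and Our Contribution

For general graphs, the ratio $1/e^2$ of [5] was improved in a sequence of papers [2,4,3,8] to $154/405$. The algorithm of Abraham et al. [1] for auctions with graph valuations also applies, with one bidder per color, and gives $1/2$. The best inapproximability bound that we know of is $241/248$, due to Alhamdan and Kononov [4]. For chromatic degree two, the reduction of [5] and the MAX 2-AND algorithm of Brakensiek et al. [7, Theorem 1.4] give the ratio $0.87414$.

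We call a task *UG-hard* if it is NP-hard assuming Khot's Unique Games Conjecture [12]. A proof of the conjecture was released in 2026 [18]; granting it, "UG-hard" can be read as "NP-hard" throughout. Austrin [6] proved that the ratio $0.87435$ is UG-hard for MAX 2-AND. For MAX CUT, it is UG-hard to exceed the ratio $\alpha_{GW}\simeq0.87856$ of Goemans and Williamson [11,13].

In Section 2, we adapt the reductions of [13,6] so that they respect the colors. In Section 3, we prove our main result. Let $\beta=6\sqrt7-15\simeq0.87451$. On simple unit-weight graphs of chromatic degree two, the following ratios are UG-hard.

| Instances | UG-hard ratio |
|---|---|
| $k\ge3$ | $0.8758$ |
| $k\ge5$ | $7/8$ |
| $k\ge3$ | $\beta+0.04/(k^2-k-1)$ |
| $k\ge3$, bipartite | $\beta+0.29/(k^2-k-1)$ |

Thus the ratio obtained through MAX 2-AND is within $0.0017$ of optimal for every $k\ge3$, and within $0.0004$ for large $k$. We do not close this last gap, and the exact threshold of MAX 2-AND itself is not known.

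Our limiting constant agrees numerically with the value of Austrin's simplest hard distribution for MAX 2-AND [6], which pairs unbiased variables with biased ones. We borrow that pairing. The new difficulty is that a variable needs a separate copy for each pair of colors, and a solution may treat these copies differently. We connect the copies by a symmetric 2-SAT formula, in the spirit of [16], and attach to each copy a three-colored triangle that cancels the gain from treating them differently. The analysis needs no computer assistance.

In Section 4, we consider *balanced* graphs, where every palette has two colors and, at every vertex, the incident edges of these two colors have the same total weight. We give matching algorithms and UG-hardness results in three cases:

- for any $k\ge3$, the threshold is $\alpha_{GW}$;
- for bipartite graphs with three colors, it is $3-3/\sqrt2\simeq0.87868$;
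- if $k\ge5$ is odd and each palette is a pair of cyclically consecutive colors, it is $(1-1/k)/\cos^2(\pi/2k)$.

The first of these is an analogue of the theorem of Ghoshal et al. [10] on MAX CUT in 3-colorable graphs. The last one shows that, for cyclic palettes, the independent set technique of [5] is optimal up to an additive $O(1/k^2)$.

## 2 A Reduction from Unique Games

Let $Z,Z'$ be independent standard Gaussians with distribution function $\Phi$, and let $X_\theta=Z\cos\theta+Z'\sin\theta$. For $\theta\in[0,\pi]$ and $s,t\in[-\infty,\infty]$, we set
$$\Gamma_\theta(s,t)=\Pr(X_0\le s,\ X_\theta\le t).$$

**Definition.** A *template* $T$ is a finite, loopless, weighted, edge-colored multigraph in which every palette $P_v$ has two colors. It comes with an angle $\theta\in(0,\pi/2)$ and, for each vertex $v$, a probability distribution $(p_{vc})_{c\in P_v}$ with positive rational entries. For an edge $e=[u,v]$ of color $c$, we put
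$$z_e=p_{uc}p_{vc}+\cos\theta\,\sqrt{p_{uc}(1-p_{uc})\,p_{vc}(1-p_{vc})},$$
and we require $z_e\le\min(p_{uc},p_{vc})$.

For $\theta=\pi/4$, the requirement says that the odds $p_{uc}/(1-p_{uc})$ and $p_{vc}/(1-p_{vc})$ differ by a factor of at most two.

A *system of thresholds* consists of numbers $t_{vc}\in[-\infty,\infty]$, for $c\in P_v$, such that the two thresholds of each vertex are opposite. Writing $c(e)$ for the color of $e$, we define
$$C(T)=\sum_e w_ez_e,\qquad S(T)=\sup_{t}\sum_{e=[u,v]}w_e\,\Gamma_\theta\big(t_{u,c(e)},t_{v,c(e)}\big),$$
where the supremum is over all systems of thresholds.

A *unique game* is a bipartite graph on $A\cup B$ with a permutation $\pi_{ij}$ of $\{1,\dots,n\}$ on each edge $ij$, where $i\in A$ and $j\in B$. A labeling $\sigma$ satisfies $ij$ if $\sigma(j)=\pi_{ij}(\sigma(i))$. The conjecture states that, for every $\gamma>0$, there is an $n$ for which it is NP-hard to decide whether some labeling satisfies a fraction $1-\gamma$ of the edges, or no labeling satisfies more than a fraction $\gamma$. One may assume that all vertices of $A$ have the same degree [14].

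For a function $g$ on a product probability space, the *influence* of coordinate $\ell$ is $\mathrm{Inf}_\ell(g)=\mathbb E[\mathrm{Var}_{x_\ell}g]$. We use the following two-function case of a theorem of Mossel.

**Theorem 1 ([17]).** *Let $\mu$ be a distribution with full support on a product of two 2-element sets. Suppose that its correlation coefficient is at most $\cos\theta<1$ in absolute value. For every $\eta>0$ there is $\tau>0$ such that, for every $n$ and all $[0,1]$-valued functions $g,g'$ whose influences under the respective marginals of $\mu^n$ are at most $\tau$,*
$$\mathbb E_{(x,y)\sim\mu^n}[g(x)g'(y)]\le\Gamma_\theta\big(\Phi^{-1}(\mathbb Eg),\Phi^{-1}(\mathbb Eg')\big)+\eta .$$

**Proposition 1.** *For every template $T$ and every $\varepsilon>0$, the ratio $S(T)/C(T)+\varepsilon$ is UG-hard on simple unit-weight graphs that admit a color-preserving homomorphism to $T$. If $T$ is balanced and has integer weights, these graphs can also be taken to be balanced.*

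In particular, the hard instances use only the palettes of $T$, and they are bipartite if $T$ is.

*Proof.* Scale the weights so that they sum to one. If they are irrational, replace them by close rational values. This changes $C(T)$ and $S(T)$ arbitrarily little. Fix a small rational $\eta>0$.

For each edge $e=[u,v]$ of color $c$, choose a rational $z'_e$ with $\max(z_e-\eta,\,p_{uc}p_{vc})<z'_e<z_e$. Let $\mu_e$ be the distribution on $P_u\times P_v$ with marginals $p_u,p_v$ and $\mu_e(c,c)=z'_e$. It satisfies the hypotheses of Theorem 1. Let $\tau$ be small enough for all the $\mu_e$.

*Construction.* Given a unique game, we create a vertex $(j,v,x)$ for each $j\in B$, each vertex $v$ of $T$, and each $x\in P_v^n$. The weight of an edge is the probability that the following experiment outputs it.

1. Choose $i\in A$ uniformly, and two independent uniform neighbors $j,j'$ of $i$.
2. Choose an edge $e=[u,v]$ of $T$ with probability $w_e$, and draw $(x,y)$ from $\mu_e^n$.
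3. Independently and with probability $\eta$, resample each entry of $x$ from $p_u$ and each entry of $y$ from $p_v$.
4. Output an edge of color $c(e)$ between $(j,u,x\circ\pi_{ij}^{-1})$ and $(j',v,y\circ\pi_{ij'}^{-1})$.

The map $(j,v,x)\mapsto v$ is a color-preserving homomorphism. The weight of color $c$ at $(j,v,x)$ is the weight of color $c$ at $v$, multiplied by a factor that does not depend on $c$. Hence balance is preserved.

*Completeness.* Suppose that $\sigma$ satisfies a fraction $1-\gamma$ of the game. Give $(j,v,x)$ the color $x_{\sigma(j)}$. With probability at least $1-2\gamma$, both $ij$ and $ij'$ are satisfied, and then the two extremities receive the colors $x_{\sigma(i)}$ and $y_{\sigma(i)}$. The matched weight is therefore at least $C(T)-3\eta-2\gamma$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\gamma$, and consider any coloring. We may assume that each $(j,v,x)$ receives a color of $P_v$. Let $h_{jvc}(x)$ be the probability that $(j,v,x')$ has color $c$, where $x'$ is obtained from $x$ as in Step 3. Let
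$$g_{ivc}(x)=\mathbb E_j\,h_{jvc}(x\circ\pi_{ij}^{-1}),$$
with $j$ a uniform neighbor of $i$. The matched weight equals
$$\mathbb E_i\sum_{e=[u,v]}w_e\,\mathbb E_{\mu_e^n}\big[g_{i,u,c(e)}(x)\,g_{i,v,c(e)}(y)\big].$$

Call $i$ *regular* if all influences of all the functions $g_{ivc}$ are at most $\tau$. For each $v$, the two functions $g_{ivc}$ sum to one, so the numbers $\Phi^{-1}(\mathbb E g_{ivc})$ form a system of thresholds. By Theorem 1, the sum above is at most $S(T)+\eta$ for regular $i$.

If $i$ is not regular, choose $v,c,\ell$ with $\mathrm{Inf}_\ell(g_{ivc})>\tau$ and set $\sigma(i)=\ell$. Influences are convex and at most one. Hence at least a fraction $\tau/2$ of the neighbors $j$ of $i$ satisfy $\mathrm{Inf}_{\pi_{ij}(\ell)}(h_{jvc})>\tau/2$.

The Fourier expansion gives $\sum_\ell\mathrm{Inf}_\ell(h_{jvc})\le\max_d d(1-\eta)^{2d}\le1/\eta$. So, for each $j$, at most $M=4|V(T)|/(\eta\tau)$ coordinates have influence above $\tau/2$ in some $h_{jvc}$. Let $\sigma(j)$ be a random such coordinate, if there is one. In expectation, $\sigma$ satisfies at least a fraction $\tau/(2M)$ of the edges at each non-regular vertex. The fraction of non-regular vertices is thus at most $2M\gamma/\tau$. For small enough $\gamma$, the matched weight is at most $S(T)+2\eta$.

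*Removing weights and parallel edges.* We use a blow-up in the style of [9]. After scaling, the weights of the constructed graph are integers with a polynomially bounded sum $N$. Choose a polynomially bounded prime $q\ge\max(N,\eta^{-2})$. Assign to the edges disjoint subsets of $\mathbb F_q$ whose sizes are their weights. Replace each vertex by a copy of $\mathbb F_q^2$. For each edge and each element $s$ assigned to it, join $(a_1,a_2)$ in the copy of one extremity to $(b_1,b_2)$ in the copy of the other whenever $a_1b_1+a_2+b_2=s$. The new edges keep the color of the old edge.

The resulting graph is simple. Each $s$ contributes a $q$-regular bipartite graph with $q^3$ edges, so balance is preserved. Its biadjacency matrix $H$ satisfies $HH^{\top}=qI+J-J'$, where $J$ is the all-ones matrix and $J'$ is the positive semidefinite matrix indicating equality of the first coordinates. The second singular value of $H$ is therefore at most $\sqrt q$. Hence two sets of densities $\xi,\xi'$ span at most $(\xi\xi'+\eta)q^3$ of these edges.

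Given a coloring of the new graph, let each old vertex independently take the color of a random one of its copies. In expectation, the matched fraction drops by at most $\eta$. Conversely, every coloring of the old graph lifts with the same matched fraction. Taking $\eta$ and then $\gamma$ small enough proves the proposition. ∎

## 3 A Nearly Tight Bound for Chromatic Degree Two

We now construct templates for which $S(T)/C(T)$ is small. Let $m(t)=2\Phi(t)-1$, and let $D_\theta(s,t)$ be the probability that exactly one of the events $X_0\le s$ and $X_\theta\le t$ occurs. The definitions give
$$\Gamma_\theta(s,t)=\tfrac12\big(\Phi(s)+\Phi(t)-D_\theta(s,t)\big),\tag{1}$$
$$D_\theta(s,t)=D_\theta(t,s)=D_\theta(-s,-t)=1-D_{\pi-\theta}(s,-t),\tag{2}$$
as well as $D_\theta(0,0)=\theta/\pi$. The first lemma is the subadditivity under rotations used by Kindler and O'Donnell [15].

**Lemma 1.** *If $\theta+\theta'\le\pi$, then $D_{\theta+\theta'}(s,t)\le D_\theta(s,r)+D_{\theta'}(r,t)$ for all $r,s,t$.*

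*Proof.* If the indicators of $X_0\le s$ and $X_{\theta+\theta'}\le t$ differ, then one of them differs from the indicator of $X_\theta\le r$. Moreover, $(X_\theta,X_{\theta+\theta'})$ has the same distribution as $(X_0,X_{\theta'})$. ∎

In the rest of this section $\theta=\pi/4$, and we write $\Gamma$ and $D$ for $\Gamma_{\pi/4}$ and $D_{\pi/4}$. The next two lemmas bound the contribution of a path and of a triangle.

**Lemma 2.** *For all $r,s,t$, one has*
$$\Gamma(s,r)+\Gamma(-r,t)\le\tfrac14\big(3+m(s)+m(t)-m(s)m(t)\big).$$

*Proof.* By (1) and (2), the left side equals $\frac12\big(\Phi(s)+\Phi(t)+1-D(s,r)-D(r,-t)\big)$. By Lemma 1 and (2), this is at most $\frac12\big(\Phi(s)+\Phi(t)+D_{\pi/2}(s,t)\big)$. Since $X_0$ and $X_{\pi/2}$ are independent, the last expression is $\Phi(s)+\Phi(t)-\Phi(s)\Phi(t)$, which equals the right side. ∎

**Lemma 3.** *Let $\kappa=\sqrt2-1$. For all $r,s,t$, one has*
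$$\Gamma(t,r)+\Gamma(-r,s)+\Gamma(-s,-t)\le\frac98-\frac\kappa4\,m(t)^2 .$$

*Proof.* By (1), (2) and Lemma 1, the left side equals
$$\frac{3-D(t,r)-D(r,-s)-D(-s,-t)}2\le\frac{3-D_{3\pi/4}(t,-t)}2=1+\frac{D(t,t)}2 .$$
It remains to show that $D(t,t)\le\frac14-\frac\kappa2m(t)^2$. Both sides are even, so let $t\ge0$.

Conditioning on $X_0$ gives $\partial_s\Gamma_\theta(s,t)=\Phi'(s)\,\Phi\big((t-s\cos\theta)/\sin\theta\big)$. Since $\tan(\pi/8)=\kappa$, we obtain $\frac{d}{dt}\Gamma(t,t)=2\Phi'(t)\Phi(\kappa t)$. By (1),
$$\frac{d}{dt}D(t,t)=-m'(t)\,m(\kappa t)\le-\kappa\,m'(t)\,m(t).$$
The inequality holds because $m$ is concave on $[0,\infty)$ and $m(0)=0$. Integrating from $0$, where $D(0,0)=1/4$, proves the claim. ∎

**The Gadgets.** Let $k\ge3$ and $K=k(k-1)$, and let $\delta\in[0,3/5]$ be a parameter. For each ordered pair $(a,b)$ of distinct colors we create a *main vertex* $v_{ab}$. Its first color $a$ has probability $2/3$ and its second color $b$ has probability $1/3$. We add three kinds of gadgets, each with its own new vertices. All the edges of a gadget have the same weight, called the weight of the gadget.

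*Positive paths.* For each pair $\{v_{ab},v_{a'b'}\}$ with $a\ne a'$, a new vertex is joined to $v_{ab}$ by an edge of color $a$ and to $v_{a'b'}$ by an edge of color $a'$. Its two colors have probability $1/2$. Both edges have $z_e=1/2$.

*Negative paths.* For each pair $\{v_{ab},v_{a'b'}\}$ with $b\ne b'$, we do the same with the colors $b$ and $b'$. Both edges have $z_e=1/3$.

*Triangles.* For each $v_{ab}$, choose a third color $c$ and add two new vertices $u,u'$. The edges $[v_{ab},u]$, $[u,u']$ and $[u',v_{ab}]$ have colors $a$, $c$ and $b$, respectively. We set $p_{ua}=p_{u'c}=4/7$ and $p_{uc}=p_{u'b}=3/7$. The three values $z_e$ sum to
$$\zeta=\frac{8+2\sqrt3}{21}+\frac{12+6\sqrt2}{49}+\frac{3+2\sqrt3}{21}=1.2717909\ldots$$

The odds at the two ends of an edge differ by a factor of $2$ in a path, and by $3/2$ or $16/9$ in a triangle. So the requirement in the definition of a template is met.

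**The Weights.** Each unordered pair of distinct main vertices is joined by one or two paths, and we give these paths total weight $1/\binom K2$. A main vertex shares its first color with $k-2$ others, and its second color with $k-2$ others. So the pairs having only a positive path are as numerous as those having only a negative path. The fraction of pairs having both is
$$f=\frac{k^2-3k+3}{k^2-k-1}\ge\frac35 ,$$
where the inequality is equivalent to $(k-3)^2\ge0$. For these pairs, the positive path receives the share $(1+\delta/f)/2$ of the weight.

The positive paths then have total weight $(1+\delta)/2$, and the negative paths $(1-\delta)/2$. These weights are invariant under permutations of the colors, so they treat all main vertices alike. Finally, each triangle has weight $\lambda/K$, where
$$\lambda=\frac1{\kappa(K-1)}=\frac{1+\sqrt2}{K-1}.$$
We denote this template by $T_{k,\delta}$.

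**Lemma 4.** *One has*
$$C(T_{k,\delta})=\frac{5+\delta}6+\lambda\zeta,\qquad S(T_{k,\delta})\le\frac34+\frac{9\lambda}8+\Big(1-\frac1K\Big)\frac{\delta^2}4 .$$

*Proof.* The paths contribute $\frac{1+\delta}2\cdot1+\frac{1-\delta}2\cdot\frac23=\frac{5+\delta}6$ to $C$, and the triangles contribute $\lambda\zeta$.

Fix a system of thresholds. For a main vertex $v=v_{ab}$, let $m_v=m(t_{va})$, so that $m(t_{vb})=-m_v$. Let $\bar m$ and $Q$ be the averages of $m_v$ and of $m_v^2$ over the main vertices. The average of $m_vm_{v'}$ over pairs of distinct main vertices is $(K\bar m^2-Q)/(K-1)$.

By Lemma 2, a path between $v$ and $v'$ contributes at most $\frac14\big(3\pm(m_v+m_{v'})-m_vm_{v'}\big)$ per unit of weight, where the sign is that of the path. All the paths together contribute at most
$$\frac34+\frac{\delta\bar m}2-\frac{K\bar m^2}{4(K-1)}+\frac{Q}{4(K-1)}\ \le\ \frac34+\Big(1-\frac1K\Big)\frac{\delta^2}4+\frac{Q}{4(K-1)},\tag{3}$$
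where we maximized the quadratic function of $\bar m$. By Lemma 3, the triangles contribute at most
$$\lambda\Big(\frac98-\frac{\kappa Q}4\Big)=\frac{9\lambda}8-\frac Q{4(K-1)} .$$
The terms in $Q$ cancel when the two bounds are added. ∎

**Theorem 2.** *On simple unit-weight graphs of chromatic degree two, it is UG-hard to approximate* Max-k-CC *within*

1. *$0.8758$, for every $k\ge3$;*
2. *$7/8$, for every $k\ge5$;*
3. *$\beta+0.04/(k^2-k-1)$, for every $k\ge3$, where $\beta=6\sqrt7-15$.*

*Proof.* An instance need not use all the available colors. By Proposition 1, it suffices in each case to give a template whose ratio $S/C$ is strictly below the stated value. We apply Lemma 4.

For $k=3$ and $\delta=0.35$, we have $\lambda=0.4828427\ldots$, $S<1.31872$ and $C>1.50574$. Hence $S/C<0.8758$.

For $k=5$ and $\delta=0.307$, we have $\lambda=0.1270638\ldots$, $S<0.915332$ and $C>1.046098$. Hence $S/C<7/8$.

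For general $k$, take $\delta=2\sqrt7-5\simeq0.2915$. Then
$$\frac{5+\delta}6=\frac{\sqrt7}3,\qquad \frac{3+\delta^2}4=14-5\sqrt7=\beta\cdot\frac{\sqrt7}3 .\tag{4}$$
It follows that $S-\beta C\le\lambda\,(9/8-\beta\zeta)<0.013\,\lambda<0.032/(K-1)$. Since $C>\sqrt7/3>0.88$, we get $S/C<\beta+0.04/(K-1)$. ∎

### 3.1 Bipartite Graphs

Without its triangles the template is bipartite, and the limiting ratio does not change.

**Theorem 3.** *For every $k\ge3$, it is UG-hard to approximate* Max-k-CC *within $\beta+0.29/(k^2-k-1)$ on simple unit-weight bipartite graphs of chromatic degree two.*

*Proof.* Take $\delta=2\sqrt7-5$ and omit the triangles from $T_{k,\delta}$. Each remaining edge joins a main vertex to the middle vertex of a path, so the template is bipartite. By (4), $C=\sqrt7/3$. By (3), (4) and $Q\le1$, we have $S\le\beta C+\frac1{4(K-1)}$. Since $3/(4\sqrt7)<0.29$, Proposition 1 gives the result. ∎

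## 4 Exact Thresholds for Balanced Graphs

We say that a class of instances has *threshold* $\alpha$ if, for every $\varepsilon>0$, a randomized polynomial-time algorithm achieves the ratio $\alpha-\varepsilon$ on the class, while the ratio $\alpha+\varepsilon$ is UG-hard even on its simple unit-weight members. For $\theta\in[0,\pi)$, let
$$R(\theta)=\frac{1-\theta/\pi}{\cos^2(\theta/2)} .$$
The minimum of $R$ is $\alpha_{GW}$, attained at an angle $\theta^*\simeq0.81<\pi/3$ [11].

In this section every vertex receives a color from its palette. Call an edge *consistent* if both or none of its extremities receive its color. Let $W$ be the total weight, and let $W_i$ be the weight of the edges for which exactly $i$ extremities receive the color of the edge. In a balanced graph $2W_2+W_1=W$, and so $W_0=W_2$. Thus the matched weight is exactly half of the consistent weight, and we may maximize the latter.

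Consistency is an equality between two literals, so the semidefinite relaxation of [11] applies. It associates with each edge an angle $\varphi_e\in[0,\pi]$ and maximizes $\sum_e w_e\cos^2(\varphi_e/2)$. Hyperplane rounding makes $e$ consistent with probability $1-\varphi_e/\pi$, which gives the ratio $\alpha_{GW}-\varepsilon$. The next lemma improves on this when a good coloring is known in advance.

**Lemma 5.** *Let $0<\theta\le\pi/4$. Suppose that, on some class of balanced graphs, a coloring of consistent weight at least $(1-\theta/\pi)W$ can be found in polynomial time. Then the ratio $R(\theta)-\varepsilon$ can be achieved on this class.*

*Proof.* Let $\omega W$ be the optimal consistent weight. If $\omega\le\cos^2(\theta/2)$, the given coloring has ratio at least $R(\theta)$.

Otherwise, let $b=2/(\pi\sin\theta)$. The inequality $b\ge R(\theta)$ is equivalent to $\cot(\theta/2)+\theta\ge\pi$. It holds because the left side decreases on $(0,\pi/4]$ and exceeds $3.19$ at $\pi/4$. We claim that, for all $\varphi\in[0,\pi]$,
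$$1-\frac\varphi\pi\ \ge\ 1-\frac\theta\pi+b\big(\cos^2(\varphi/2)-\cos^2(\theta/2)\big).$$
The difference of the two sides has derivative $(\sin\varphi/\sin\theta-1)/\pi$, so it is smallest at $\theta$ or at $\pi$. It vanishes at $\theta$, and it equals $(b-R(\theta))\cos^2(\theta/2)\ge0$ at $\pi$. This proves the claim.

The relaxation has value at least $\omega W$. Up to the precision to which it is solved, hyperplane rounding therefore gives an expected consistent fraction of at least
$$R(\theta)\cos^2(\theta/2)+b\big(\omega-\cos^2(\theta/2)\big)\ge R(\theta)\,\omega .$$
We return the better of the two colorings. ∎

**Lemma 6.** *Let $T$ be a balanced template of total weight $W$ and angle $\theta$, with all probabilities equal to $1/2$. Suppose that every system of thresholds satisfies*
$$\sum_{e=[u,v]}w_e\,D_\theta\big(t_{u,c(e)},t_{v,c(e)}\big)\ge W\theta/\pi .\tag{5}$$
*Then $S(T)/C(T)\le R(\theta)$.*

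*Proof.* We have $z_e=\frac12\cos^2(\theta/2)$ for every edge. Now sum (1) over the edges with their weights. By balance and $\Phi(t)+\Phi(-t)=1$, the terms in $\Phi$ contribute $W/2$. Hence $S(T)\le\frac W2(1-\theta/\pi)$. ∎

**Lemma 7.** *Let $k\ge3$ be odd and $0<\theta\le\pi/k$. Then (5) holds for the unit-weight cycle with vertices $v_i$, $i\in\mathbb Z_k$, in which $[v_{i-1},v_i]$ has color $i$.*

*Proof.* Let $t_i$ be the threshold of $v_i$ for color $i$. The left side of (5) is $\sum_iD_\theta(-t_{i-1},t_i)$. For $\theta=\pi/k$, apply (2) and Lemma 1 along the sequence $t_0,-t_1,t_2,\dots,t_{k-1},-t_0$. The sum is at least $D_\pi(t_0,-t_0)=1$, as required.

For smaller angles, it suffices to show that $D_\theta(s,t)-\theta/\pi$ is non-increasing in $\theta$. For finite $s,t$, the derivative of $\Gamma_\theta(s,t)$ with respect to $\cos\theta$ is the density of $(X_0,X_\theta)$ at $(s,t)$ (see [7, Proposition 2.14]). This density is at most $1/(2\pi\sin\theta)$, so (1) gives $\partial_\theta D_\theta(s,t)\le1/\pi$. If $s$ or $t$ is infinite, $D_\theta(s,t)$ does not depend on $\theta$. ∎

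**Theorem 4.** *On balanced graphs of chromatic degree two,* Max-k-CC *has threshold*

1. *$\alpha_{GW}$, for every $k\ge3$;*
2. *$R(\pi/4)=3-3/\sqrt2$, if $k=3$ and the graph is bipartite;*
3. *$R(\pi/k)=(1-1/k)/\cos^2(\pi/2k)$, if $k\ge5$ is odd and every palette has the form $\{i,i+1\}$ modulo $k$.*

*Proof.* In each case, the hardness follows from Proposition 1 and Lemma 6 once (5) is established.

*First Case.* Hyperplane rounding gives the algorithm. For the hardness, use Lemma 7 with three colors and $\theta=\theta^*$.

*Second Case.* Write each palette as $\{i,i+1\}$ with $i\in\mathbb Z_3$, and consider two ways of coloring.

In the first, every vertex takes its earliest color in a common random order of the three colors. An edge whose extremities have equal palettes is always consistent. Any other edge is consistent unless its color comes second in the order, hence with probability $2/3$.

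In the second, a vertex with palette $\{i,i+1\}$ takes color $i$ if it is on the left side and color $i+1$ if it is on the right side. Every edge whose extremities have different palettes is then consistent.

Choosing these two with probabilities $3/4$ and $1/4$ makes every edge consistent with probability at least $3/4$. So the best of the seven colorings involved satisfies the hypothesis of Lemma 5 with $\theta=\pi/4$.

For the hardness, take $\theta=\pi/4$ and vertices $u_i,v_i$ with palette $\{i,i+1\}$, for $i\in\mathbb Z_3$. For $i\ne j$, join $u_i$ to $v_j$ by an edge of weight 3 having the common color of their palettes. Join $u_i$ to $v_i$ by two edges of weight 1, with colors $i$ and $i+1$. This template is bipartite and balanced, and $W=24$.

Let $s_i$ and $t_i$ be the thresholds of $u_i$ and $v_i$ for color $i$. By (2), the left side of (5) is
$$2\sum_iD_\theta(s_i,t_i)+3\sum_{i\ne j}D_\theta(-s_i,t_j).\tag{6}$$
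For each of the six orderings $(i,j,h)$ of $\mathbb Z_3$, Lemma 1 gives
$$D_\theta(s_i,t_i)+D_\theta(t_i,-s_j)+D_\theta(-s_j,t_h)+D_\theta(t_h,-s_i)\ge D_\pi(s_i,-s_i)=1 .$$
The six left sides add up to (6), which is therefore at least $6=W\theta/\pi$.

*Third Case.* Lemma 7 with $\theta=\pi/k$ gives the hardness. For the algorithm, shift the colors $0,\dots,k-1$ cyclically so that color $0$ has the least total weight. Give color $0$ to the vertices with palette $\{k-1,0\}$, and give every other vertex the odd color of its palette. An edge of odd color is matched. An edge of nonzero even color has no extremity of its color. So the consistent weight is at least $(1-1/k)W$, and Lemma 5 applies. ∎

The last case also measures the strength of the independent set reduction of [5]. That reduction takes the edges of $G$ as nodes, and joins two of them when they meet and have different colors. The sets of edges that can be matched simultaneously are exactly the independent sets of this conflict graph.

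**Corollary 1.** *Let $k\ge5$ be odd, and consider the graphs, balanced or not, in which every palette is contained in some $\{i,i+1\}$ modulo $k$. The ratio $1-1/k$ is achieved by solving $k$ bipartite independent set problems. Every fixed ratio above $R(\pi/k)=1-1/k+O(1/k^2)$ is UG-hard.*

*Proof.* Delete the edges of one color. The remaining colors form a path, and conflicts occur only between consecutive colors. The conflict graph is thus bipartite, and the remaining instance can be solved exactly. One of the $k$ choices of the deleted color keeps at least a fraction $1-1/k$ of an optimal solution. The hardness is the third case of Theorem 4. ∎
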